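# Optimal Truthful Online Mechanisms for Large Heterogeneous Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online mechanisms for a cloud with $m$ kinds of instances, in which an interrupted job loses its progress and each customer privately values several ways of running a job. Release times and deadlines are public, and output is delivered at the deadline. Each job's window is at most $D$ times the minimum job length. The capacity of each kind is at least $16\ln(600mD)$ times the largest demand for it.

We give a deterministic dominant-strategy mechanism that is $O(\log(mD))$-competitive for social welfare and needs no prior bound on values. We then prove that every mechanism that is truthful, even only in expectation, has ratio $\Omega(\log m)$. This holds for $D=1$ and for jobs that run on $O(\log^2 m)$ kinds, a class on which an algorithm that ignores incentives is $O(\log\log m)$-competitive. For polynomially bounded $D$, the optimal truthful ratio is therefore $\Theta(\log m)$, with or without randomization. For jobs that need a single instance, we prove the same lower bound for universally truthful mechanisms that do not replicate jobs.

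## 1. Introduction

A cloud provider sells many kinds of instances, which differ in processor, accelerator, storage and location. A job can usually be run in more than one way, and only its owner knows which ways are acceptable and what they are worth. The provider must place the job before it learns which kinds will be in demand later.

Liu, Ma, Qin, Tang and Zheng [2014] studied the case of one kind of instance. Their mechanisms interrupt running jobs in favor of better ones, and their competitive ratios do not depend on the range of values. They close by asking about randomized mechanisms and about heterogeneous supply and demand. This paper answers the two questions together, for large capacities and bounded windows.

### 1.1 Existing Pricing Schemes

Two approaches are standard. With *posted prices*, each customer chooses from a menu and keeps what was bought. This is truthful for any preferences, but the guarantee depends on a known range of values.

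With *preemptive auctions*, a cheap job is evicted when its instances become valuable. This removes the dependence on the range. However, a customer with several alternatives may now gain by hiding the ones from which the job would later be evicted.

The question is how much of the benefit of preemption survives once such manipulation must be prevented.

### 1.2 Online Mechanism Design for Heterogeneous Clouds

We consider the following setting.

1. The provider has $m$ kinds of instances, and $C$ instances of each kind.
2. Job $i$ appears at its release time $r_i$ and has deadline $d_i$. Both become public at time $r_i$. We assume $d_i-r_i\le D$ for a known integer $D$. Simultaneous releases are ordered by index.
3. The private *type* of a job is a finite list of *alternatives* $(n,l,v)$. Here $n\in\{0,\dots,n_{\max}\}^m$ is a nonzero demand vector, $l\in[1,d_i-r_i]$ is a length, and $v\ge0$ is a value.
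4. The job *completes* $(n,l,v)$ if it holds at least $n_j$ instances of every kind $j$ throughout some interval of length $l$ in $[r_i,d_i)$. Instances may be taken away at any time.
5. As in Porter [2004], output is handed over at the deadline. Until then the provider may cancel the job. The job obtains the largest value among its completed alternatives, and zero if there is none or if it is cancelled. Utility is value minus payment.

Put $h=C/n_{\max}$, and let $g\le m$ bound the number of nonzero coordinates of a demand vector. The types of Liu et al. correspond to $m=1$ and lists of length one. They bound only job lengths, by $\kappa$, whereas we bound windows. For jobs without laxity one can take $D=\kappa$.

A deterministic mechanism is *dominant-strategy incentive compatible* (DSIC) if reporting the true type maximizes utility for all reports of the other jobs. It is *individually rational* if this utility is nonnegative. A randomized mechanism is *universally truthful* if it is a distribution over DSIC mechanisms. It is *truthful in expectation* if reporting the true type maximizes expected utility for all fixed reports of the others. The last class contains the other two.

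**Definition 1.1.** An online mechanism is *$\rho$-competitive* if, on every finite job sequence fixed in advance, its expected welfare is at least $\mathrm{OPT}/\rho$. Here $\mathrm{OPT}$ is the largest total value of an offline schedule.

### 1.3 Our Results

1. (Section 2) If incentives are ignored and $h\ge4\ln(12g(D+1))$, a deterministic algorithm is $O(\log(2gD))$-competitive, whatever the value of $m$. This serves as our benchmark.

2. (Section 3) Assume $h\ge16\ln(600mD)$.
   - (a) There is a deterministic, DSIC and individually rational mechanism $\Gamma_P$ with ratio $O(\log(2mD))$.
   - (b) Every truthful-in-expectation mechanism has ratio $\Omega(\log m)$, already for $D=n_{\max}=1$ and $g=O(\log^2m)$. The mechanism may give a job more instances than it needs.

   The bounds match when $D\le m^{O(1)}$ and $g\ge3\log_2^2m$. On the class in (b) the benchmark is $O(\log\log m)$, so truthfulness increases the optimal ratio exponentially.

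3. (Section 4) For $g=D=n_{\max}=1$ and every capacity, universally truthful mechanisms that never place a job on two kinds at once have ratio $\Omega(\log m)$. For $C\ge13$ the benchmark is a constant.

### 1.4 Related Work

Truthful preemptive scheduling of a single kind of resource was studied by Porter [2004], Hajiaghayi et al. [2005], Liu et al. [2014] and Azar et al. [2015]. In these papers a job has one value and no choice among kinds.

Exponential prices go back to Awerbuch et al. [1993]; see Buchbinder and Naor [2009] for the primal-dual analysis that we use. Bartal et al. [2003] turned such prices into truthful auctions for general valuations. Their online auction needs bounds on the values, and their offline auction takes its scale from the other bids. Krysta and Vöcking [2012] dispense with the bounds when the arrival order is random. Our mechanism borrows exponential prices and the use of the other bids. It adds a cancellation rule that works for adversarial order and unbounded values.

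Without incentives, preemption gives a constant ratio for edge-weighted online matching [Feldman et al. 2009; Fahrbach et al. 2020]. For vector packing it gives ratios that depend on the sparsity of the demands [Chan et al. 2017].

The closest published lower bounds that we know concern *items* that arrive online. Devanur et al. [2018] rule out any finite ratio for deterministic mechanisms in such a model. For matching with online items, Feldman et al. [2022] prove an $\Omega(\log\nu/\log\log\nu)$ bound for universally truthful mechanisms, where $\nu$ is the size of the smaller side. For truthfulness in expectation they prove a bound of 2 and leave the gap open. Lemma 4.2 is in the spirit of their critical item property. Such structural properties are not available under truthfulness in expectation, and Section 3.1 uses a different argument.

## 2. The Allocation Problem

We first set up a relaxation that is used throughout.

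A *cell* $c=(j,\tau)$ consists of a kind $j$ and a slot $[\tau,\tau+1)$, where $\tau$ is an integer. An *option* $o$ of job $i$ is a listed alternative $(n,l,v)$ together with an interval $[s,s+l)\subseteq[r_i,d_i)$. Its value is $v(o)=v$. Its *load* on $c=(j,\tau)$ is $a_c(o)=n_j/(2C)$ if the interval meets the slot, and zero otherwise. Thus $a_c(o)\le\varepsilon:=1/(2h)$.

We identify options with the same alternative and the same loads, so each job has finitely many. Options whose total load is at most $1/2$ on each cell can be run together.

For a set $S$ of jobs, define
$$\Lambda(S)=\max\Big\{\sum_{i\in S}\sum_o v(o)\xi_{io}\;:\;\xi\ge0,\ \ \sum_o\xi_{io}\le1\ \ \forall i,\ \ \sum_{i,o}a_c(o)\xi_{io}\le1\ \ \forall c\Big\}.$$

**Lemma 2.1.** The function $\Lambda$ is monotone and subadditive, $\Lambda(\{i\})$ is the largest value listed by $i$, and $\mathrm{OPT}(S)\le\Lambda(S)$. Moreover, suppose that $u_i,p_c\ge0$ satisfy $u_i\ge v(o)-\sum_ca_c(o)p_c$ for every option $o$ of every $i\in S$. Then
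$$\Lambda(S)\le\sum_{i\in S}u_i+\sum_cp_c. \tag{1}$$

*Proof.* The first three properties follow from the definition, and (1) is weak duality. In an optimal schedule each served job follows one option. An interval of length at least 1 that meets $[\tau,\tau+1)$ contains $\tau$ or $\tau+1$. So the options meeting this slot demand at most $2C$ instances of any kind, and they form a feasible solution of the program. ∎

Let $G=g(D+1)$, which bounds the number of cells used by an option. Let $\gamma=8\ln(12G)$.

**Algorithm 1: Allocation without incentives.** All prices $p_c$ start at 0. When job $i$ is released:

1. Find an option $o$ maximizing $v(o)-\sum_ca_c(o)p_c$. If the maximum is not positive, reject $i$ and stop.
2. Accept $i$ with option $o$. For each cell with $a_c(o)>0$, set $p_c\leftarrow p_c\,e^{\gamma a_c(o)}+v(o)/G$.
3. Cancel each undelivered job for which the options accepted after it put load more than $1/4$ on one of its cells.

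**Theorem 2.2.** If $h\ge\gamma/2$, then Algorithm 1 is feasible and $(4\gamma+4)$-competitive.

*Proof.* Consider the uncancelled, undelivered jobs that use a given cell. Applying step 3 to the oldest of them shows that their load is at most $1/4+\varepsilon\le1/2$. This proves feasibility.

Let $T$ be the value of all accepted options. Since $\gamma\varepsilon\le1$, and $e^x-1\le2x$ on $[0,1]$, accepting $o$ raises $\sum_cp_c$ by at most
$$2\gamma\sum_ca_c(o)p_c+v(o)\le(2\gamma+1)v(o).$$
The final prices therefore sum to at most $(2\gamma+1)T$. Prices never fall, so we can apply (1) with $u_i$ equal to the positive part of the maximum in step 1. This gives $\mathrm{OPT}\le(2\gamma+2)T$.

The final price of $c$ is the sum of $(v(o)/G)e^{\gamma y}$ over the accepted options $o$ that use $c$, where $y$ is the load accepted on $c$ after $o$. Hence the cancelled value is at most $Ge^{-\gamma/4}(2\gamma+1)T$. This is at most $T/2$, because $e^{\gamma/4}=144G^2$ and $2\gamma+1\le72G$. So the welfare is at least $T/2$. ∎

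## 3. A Posted-Price Mechanism

In Algorithm 1, whether a job is cancelled depends on the cells it chose. The mechanism $\Gamma_P$ avoids this. Later arrivals affect a job only through a *fee* that is the same for all of its options.

For each integer $k\ge0$, the jobs released in $[kD,(k+1)D)$ form a *market*. Markets are run independently, and each involves at most $M=2mD$ cells. Put $\lambda=32\ln(300M)$. Throughout this section we assume $h\ge16\ln(600mD)$, which says that $\lambda\varepsilon\le1$.

For $x>0$, let $\langle x\rangle$ be the largest integer power of 4 not exceeding $x$, and let $\langle0\rangle=0$. The *base* of job $i$ is $b_i=\langle\Lambda(J_{<i})\rangle$, where $J_{<i}$ is the set of earlier jobs of its market. Bases are nondecreasing. The jobs of a market that share a base form a *phase*.

**Algorithm 2: The mechanism $\Gamma_P$ in one market.** When job $i$ is released:

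1. Let $y_c$ be the load on $c$ of the options accepted so far in the phase of $i$, cancelled or not. Set
$$p_c=\frac{b_i}{32M}e^{\lambda y_c},\qquad \pi_i(o)=\min\Big\{4b_i,\ \sum_ca_c(o)p_c\Big\}.$$
2. Let $o_i$ maximize $v(o)-\pi_i(o)$, and let $u_i$ be the positive part of the maximum. Accept $i$ with option $o_i$ if $u_i>0$.
3. Let $J$ be the set of all jobs of the market released so far. For every accepted, undelivered job $k$, set
$$\phi_k=\begin{cases}\Lambda(J\setminus\{k\})&\text{if }\Lambda(J\setminus\{k\})\ge16b_k,\\0&\text{otherwise.}\end{cases}$$
Cancel $k$ if $u_k\le\phi_k$.

An accepted job $i$ that reaches its deadline uncancelled pays $\pi_i(o_i)+\phi_i$. Other jobs pay nothing.

We record one estimate. Suppose the options accepted so far in a phase with base $b>0$ have total value $T<4b$. Each is priced below its value, so none is priced at the cap $4b$. Accepting $o$ therefore raised $\sum_cp_c$ by at most $2\lambda\sum_ca_c(o)p_c\le2\lambda v(o)$. Hence
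$$\sum_cp_c\le b/32+2\lambda T. \tag{2}$$

**Lemma 3.1.** $\Gamma_P$ is feasible, DSIC and individually rational.

*Proof.* We claim that all $y_c\le1/16$ whenever a job arrives in a phase with base $b>0$. This holds for the first job of the phase. If it holds for one job, then all loads are at most $1/16+\varepsilon\le1$ when the next job of the phase arrives. The accepted options then form a feasible solution of the linear program. Since the base is still $b$, their value $T$ is below $4b$. By (2), $p_c\le9\lambda b$, and so
$$e^{\lambda y_c}\le288\lambda M\le(300M)^2=e^{\lambda/16}.$$
This proves the claim. Each such phase thus puts load at most $1/16+\varepsilon$ on a cell.

Now fix a moment and let $b=\langle\Lambda(J)\rangle$. If $b=0$, no job has been accepted. Otherwise, consider an accepted job $k$ that is uncancelled and undelivered and has $b_k\le b/64$. Either $\Lambda(J\setminus\{k\})<16b_k\le\Lambda(J)/4$, or $u_k>\Lambda(J\setminus\{k\})$. In both cases $\Lambda(\{k\})>\Lambda(J\setminus\{k\})$. By monotonicity, at most one job has this property.

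All other jobs holding a reservation have base $b$, $b/4$ or $b/16$. The load of the market is therefore at most $3/16+4\varepsilon\le1/4$. At most two markets have undelivered jobs at any time, so the schedule is feasible.

Finally, fix the reports of all jobs except $i$. Neither $\pi_i$ nor the fee depends on the report of $i$, and the fee is nondecreasing in time. Let $\phi_i$ be its last value before $d_i$. The true report yields utility $\max\{0,u_i-\phi_i\}$.

Any report yields either nothing at no charge, or some run $\hat o$ at price $\pi_i(\hat o)+\phi_i$. If this run has positive true value, it contains a true option of that value whose loads, and hence price, are no larger. So no report yields more than $\max\{0,u_i-\phi_i\}$. ∎

The following is our main result.

**Theorem 3.2.** Assume $h\ge16\ln(600mD)$, $D\le m^{O(1)}$ and $g\ge3\log_2^2m$. The optimal competitive ratio is $\Theta(\log m)$ for deterministic DSIC mechanisms, for universally truthful mechanisms, and for truthful-in-expectation mechanisms. It is attained, up to a constant factor, by $\Gamma_P$.

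The proof consists of a lower bound (Lemma 3.4) and an upper bound (Lemma 3.5).

### 3.1 The Lower Bound

The idea is that a flexible customer can always pose as a less flexible one. The flexible job must therefore be served about as often, even when the extra kind that it listed later becomes expensive. We make it too costly to hold other instances as insurance against this event. The mechanism must then leave cheap jobs on expensive kinds.

For a set $A$ of demand vectors, let $(A,x)$ denote the type that lists $(n,1,x)$ for all $n\in A$. The job *succeeds* if it completes a listed alternative and is not cancelled. Truthfulness enters only through the next lemma, which is the usual envelope argument [Myerson 1981].

**Lemma 3.3.** Fix a truthful-in-expectation mechanism, a job, and the reports of all other jobs. Let $A\subseteq A'$, and let $y(x)$ and $y'(x)$ be the success probabilities of the types $(A,x)$ and $(A',x)$. For every $\delta>0$ and positive integer $R$,
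$$\frac1R\sum_{r=1}^Ry(r\delta)\le\frac1R\sum_{r=1}^Ry'(r\delta)+\frac1R.$$

*Proof.* Let $U(x)$ and $U'(x)$ be the truthful expected utilities of the two types. Type $(A',x)$ may report $(A,x)$, so $U(x)\le U'(x)$. At $x=0$ the types have the same preferences, so $U(0)=U'(0)$. Reporting an adjacent value gives
$$U((r+1)\delta)\ge U(r\delta)+\delta y(r\delta),\qquad U'((r-1)\delta)\ge U'(r\delta)-\delta y'(r\delta).$$
Summing these inequalities, we obtain
$$\delta\sum_{r=1}^{R-1}y(r\delta)\le U(R\delta)-U(0)\le U'(R\delta)-U'(0)\le\delta\sum_{r=1}^Ry'(r\delta).$$
The lemma follows because $y(R\delta)\le1$. ∎

**Lemma 3.4.** Let $L\ge12$ be an integer with $m\ge8^L$, $g\ge24L^2$ and $2^C\ge48L^2$. Every truthful-in-expectation mechanism has ratio at least $L/524$, even if $D=n_{\max}=1$.

*Proof.* We construct a random input with finite support. Put
$$\mu=24L,\qquad N=\mu L,\qquad R=8^L,\qquad Z=C4^L/16.$$

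**The kinds.** Let $V_0=\mathbb F_2^{2L}$. For $t=0,\dots,L-1$, let $V_{t+1}$ be a uniformly random linear hyperplane of $V_t$. Thus $|V_t|=2^{2L-t}$.

There is a *primary* kind $(k,z)$ for each $k\in\{1,\dots,N\}$ and $z\in V_0$. For each $t<L$ there is also a separate pool $B_t$ of $\mu|V_t|\ge N$ *spare* kinds. The total number of kinds is at most $(N+2\mu)4^L\le8^L$. Call the $N2^L$ primary kinds with $z\in V_L$ *deep*.

**The jobs.** Jobs arrive in rounds $t=0,\dots,L-1$, at fixed distinct times in $[0,1/2]$. Every job has length 1 and $d_i=r_i+1$. So a successful job holds its instances from its release onward, and all successful jobs overlap.

For each linear hyperplane $H$ of $V_t$, round $t$ contains $C|V_t|/16$ jobs of *class* $H$. The classes arrive in an order determined by $V_t$. Given the subspaces, jobs are drawn independently. A job of class $H$ has $N$ tasks and makes the following independent choices.

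- The tasks receive $N$ distinct, uniformly random spare kinds from $B_t$.
- With probability $1/L$, task $k$ is *rigid* and accepts only its spare kind. Otherwise it is *flexible* and also accepts $(k,z_k)$, where $z_k$ is uniform in $V_t\setminus H$.
- The value of the job is $2^tr/R$, where $r$ is uniform in $\{1,\dots,R\}$.

The job lists every way of giving each task one instance of a kind that the task accepts. Each alternative uses $N\le g$ kinds.

Write $t_i$ and $H_i$ for the round and class of job $i$. A round has fewer than $4^L$ classes, and each class has $Z/2^t$ jobs. Hence
$$\sum_i2^{t_i}\le L4^LZ. \tag{3}$$

**The optimum.** In round $t$, select the jobs of class $V_{t+1}$. Put their flexible tasks on primary kinds and their rigid tasks on spare kinds. Different rounds use disjoint kinds, because the sets $V_t\setminus V_{t+1}$ are disjoint.

Fix a selected job and one of its kinds. The number of other selected jobs using that kind is binomial with mean at most $C/8$. It reaches $C$ with probability at most $(e/8)^C\le2^{-C}$. Discard the job if this happens for one of its $N$ kinds. This has probability at most $1/2$ and is independent of the job's value, whose mean is at least $2^t/2$. The remaining jobs fit, so
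$$\mathbb E[\mathrm{OPT}]\ge LZ/4. \tag{4}$$

**Capacity constraints.** Now consider the mechanism. Let $X_i$ indicate that job $i$ succeeds, and let $f_i$ be its number of rigid tasks. Let $q_i$ be the number of deep kinds it holds throughout its window. Let $s_i$ be the number of kinds of $B_{t_i}$ it holds at the end of its round, a fixed moment before the next round starts. Then
$$\sum_iq_i\le CN2^L,\qquad \sum_i2^{t_i}s_i\le\sum_{t<L}2^tC|B_t|=16L\mu Z. \tag{5}$$

Let $\mathcal F_t$ consist of $V_0,\dots,V_t$, the types in rounds up to $t$, and the coins of the mechanism. It determines what is held at the end of round $t$. Given $\mathcal F_t$, the space $V_L$ is a uniformly random $L$-dimensional subspace of $V_t$. For a nonzero $z\in V_t$ and a hyperplane $H$ of $V_t$, we therefore have
$$\Pr[z\in V_L\mid\mathcal F_t]=\frac{2^L-1}{2^{2L-t}-1}\le2^{t-L},\qquad \Pr[V_L\subseteq H\mid\mathcal F_t]=\frac{2^{L-t}-1}{2^{2L-t}-1}\le2^{-L}. \tag{6}$$

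We bound $\mathbb E\sum_i2^{t_i}X_if_i$ in two parts, according to whether the event $E_i=\{V_L\not\subseteq H_i\}$ occurs.

**Classes that avoid the deep kinds.** A successful job holds the spare kind of each rigid task, so $X_if_i\le s_i$. By (5) and (6),
$$\mathbb E\sum_i2^{t_i}X_if_i\mathbf 1_{\overline{E_i}}\le16L2^{-L}\mu Z. \tag{7}$$

**The other classes.** Fix a job $i$ of round $t$ and a task $k$. Let $Q_{ik}$ be the event that this task is flexible and $z_k\in V_L$.

Condition on all the subspaces, on all other jobs, on the spare kinds of job $i$, and on the choices for its other tasks. Suppose $E_i$ holds. Then $|V_L\setminus H_i|=2^{L-1}$, so the conditional probability of $Q_{ik}$ is
$$(1-1/L)\,2^{t-L}\ge2^{t-L-1}.$$

The reports of the other jobs are now fixed, and making task $k$ flexible only enlarges the list of job $i$. Apply Lemma 3.3 for each $z_k\in V_L\setminus H_i$ and average. The probability of success given that $k$ is rigid is then at most $1/R$ plus the probability of success given $Q_{ik}$. Multiplying by $1/L$ and removing the conditioning yields
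$$\Pr[X_i=1,\ k\text{ rigid},\ E_i]\le\frac1L\Big(2^{L-t+1}\Pr[X_i=1,\ Q_{ik}]+\frac1R\Big). \tag{8}$$

If $X_i=1$ and $Q_{ik}$ occurs, then the job either holds the deep kind $(k,z_k)$ throughout, or holds the spare kind of task $k$ at the end of round $t$. Call the latter event $S_{ik}$. Both $S_{ik}$ and the choices for task $k$ are determined by $\mathcal F_t$, and $z_k\ne0$. So (6) gives
$$\Pr[S_{ik}\cap Q_{ik}]\le2^{t-L}\Pr[S_{ik}].$$
Summing (8) over the tasks, we get
$$\mathbb E[X_if_i\mathbf 1_{E_i}]\le\frac1L\Big(2^{L-t+1}\,\mathbb E[q_i]+2\,\mathbb E[s_i]+\frac NR\Big).$$
Multiply by $2^t$ and sum over all jobs. By (3) and (5),
$$\mathbb E\sum_i2^{t_i}X_if_i\mathbf 1_{E_i}\le32\mu Z+32\mu Z+L2^{-L}\mu Z. \tag{9}$$

**The welfare.** Since $17L2^{-L}\le1$, inequalities (7) and (9) give $\mathbb E\sum_i2^{t_i}X_if_i\le65\mu Z$.

The variable $f_i$ is binomial with mean $\mu$, so $\Pr[f_i<\mu/2]\le e^{-\mu/8}=e^{-3L}$. Also $X_i\le2X_if_i/\mu+\mathbf 1[f_i<\mu/2]$. Using (3), the expected welfare is at most
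$$\mathbb E\sum_i2^{t_i}X_i\le130Z+L4^Le^{-3L}Z\le131Z.$$
Comparison with (4) proves the lemma. ∎

### 3.2 The Upper Bound

**Lemma 3.5.** If $h\ge16\ln(600mD)$, then $\Gamma_P$ is $32(2\lambda+1)$-competitive for every $g$.

*Proof.* By Lemma 2.1, it suffices to compare the welfare of one market with $\Lambda=\Lambda(J)$, where $J$ is the set of all its jobs. Assume $\Lambda>0$ and let $b=\langle\Lambda\rangle$, so that $b\le\Lambda<4b$.

Let $i$ be the last job with $b_i\le b/16$. It exists because the first job has base 0. We have $\Lambda(J_{<i})\le\Lambda/4$, and every price $\pi_i(o)$ is at most $4b_i\le\Lambda/4$.

Suppose first that $\Lambda(J\setminus\{i\})<3\Lambda/8$. Then $\Lambda(\{i\})>5\Lambda/8$, so $u_i>3\Lambda/8$. This exceeds every fee that $i$ can face. Job $i$ is therefore delivered, and the welfare is at least $3\Lambda/8$.

Otherwise, by subadditivity, the jobs after $i$ have $\Lambda$-value at least $\Lambda/8$. They form at most two phases, with bases $b/4$ and $b$. One of these phases, say $S$ with base $\beta$, has $\Lambda(S)\ge\Lambda/16$. Since $\Lambda<4b\le16\beta$, its jobs never face a fee, and every accepted one is delivered.

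Let $T$ be the total value of the options accepted in $S$. If $T\ge4\beta$, then $T>\Lambda/4$. If not, (2) holds for the prices at the end of the phase. Prices only rise within a phase, so these prices and the numbers $u_k$ satisfy the hypothesis of (1). Hence
$$\frac\Lambda{16}\le\Lambda(S)\le T+\frac\beta{32}+2\lambda T.$$
As $\beta\le\Lambda$, we obtain $T\ge\Lambda/(32(2\lambda+1))$. ∎

Theorem 3.2 follows from Lemmas 3.1 and 3.5, together with Lemma 3.4 for $L=\lfloor\frac13\log_2m\rfloor$.

### 3.3 Discussions

First, the gap is not confined to one value of $g$. Take $D=1$ and $h\ge16\ln(600m)$. Lemma 3.4 gives a truthful ratio of $\Omega(\min\{\sqrt g,\log m\})$, while Theorem 2.2 gives $O(\log 2g)$ without incentives.

Second, the lower bound assumes neither individual rationality nor any limit on computation. It permits payments to be computed after all jobs have arrived. It also permits the mechanism to hold both kinds for a task and release one later.

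Third, the values in the hard input lie in a known range of ratio at most $m^{4/3}$. For such a range, exponential posted prices achieve a logarithmic ratio without interrupting any job. In the worst case, then, preemption frees a truthful mechanism from the range of values, but it does not replace $m$ by $g$ as it does in Algorithm 1.

## 4. Jobs That Need a Single Instance

We now take $g=D=n_{\max}=1$, so that a job needs one instance and has a private value for each kind. Algorithm 1 has a constant ratio here once $C\ge13$. Call a mechanism *non-replicating* if it never gives a job instances of two kinds at the same time. Both Algorithm 1 and $\Gamma_P$ have this property when $g=1$.

**Theorem 4.1.** Let $L\ge16$ be an integer and let $m\ge4^L$. For every $C$, every non-replicating universally truthful mechanism has ratio at least $L/32$. Hence the optimal ratio of such mechanisms is $\Theta(\log m)$ when $C\ge16\ln(600m)$.

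Fix a deterministic, non-replicating DSIC mechanism, a job, and the earlier reports. Given the later reports $\theta$, let $U_\theta(j,x)$ be the truthful utility of the type that accepts only kind $j$, with value $x$. Let $U_\theta(0)$ be the common utility of the types with value zero. Define
$$P_\theta(x)=\{j:U_\theta(j,x)>U_\theta(0)\}.$$

**Lemma 4.2.**

- (a) If $j\in P_\theta(x)$, then type $(j,x)$ succeeds.
- (b) If type $(j,x)$ succeeds and $x'>x$, then $j\in P_\theta(x')$.
- (c) For fixed $x$, the sets $P_\theta(x)$ form a chain as $\theta$ varies.

*Proof.* If type $(j,x)$ fails, a type with value zero can imitate it and obtain the same utility. This proves (a). If it succeeds, then $U_\theta(j,x')\ge U_\theta(j,x)+x'-x>U_\theta(0)$, which proves (b).

For (c), suppose $j\in P_\theta(x)\setminus P_{\theta'}(x)$ and $k\in P_{\theta'}(x)\setminus P_\theta(x)$. Consider the type with value $x$ for either kind. Under $\theta$ its utility is at least $U_\theta(j,x)>U_\theta(k,x)$. It must complete on kind $j$, since otherwise type $(k,x)$ would gain by imitating it. Under $\theta'$ it must likewise complete on kind $k$. The job has no laxity, so it must start on both kinds at its release, before the later reports are known. This contradicts non-replication. ∎

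*Proof of Theorem 4.1.* It suffices to bound deterministic mechanisms on a random input.

Let $A_0$ be a set of $4^L$ kinds, and let $A_{t+1}$ be a uniformly random half of $A_t$. Time the rounds $t=0,\dots,L-1$ as in Lemma 3.4. Round $t$ has $C|A_t|$ jobs, independent given the sets. Each accepts one uniformly random kind in $A_t$ and has value $2^tr/L$, where $r$ is uniform in $\{1,\dots,L\}$. Put $Z=C4^L$.

Offline, we serve the first $C$ requests of round $t$ for each kind in $A_t\setminus A_{t+1}$. The number $Y$ of such requests is binomial with mean $C$. Since $\min\{Y,C\}\ge Y-Y(Y-1)/(2C)$, at least $C/2$ are served in expectation. Hence $\mathbb E[\mathrm{OPT}]\ge LZ/8$.

Now fix a job of round $t$, with kind $j$ and value $x$. Condition on $A_0,\dots,A_t$, the earlier reports and $x$. By Lemma 4.2(c), all sets $P_\theta(x)\cap A_t$ are prefixes of one fixed ordering of $A_t$.

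The set $A_L$ is a uniformly random subset of $A_t$ of size $2^L$. For a fixed prefix $P$, the fraction $|P\cap A_L|/|A_L|$ has mean $|P|/|A_t|$ and variance at most $2^{-L}$. Apply this to the prefixes of sizes $\lceil s|A_t|/L\rceil$ for $s=0,\dots,L$, and round any other prefix down to one of these. We obtain
$$\mathbb E\max_P\Big(\frac{|P|}{|A_t|}-\frac{|P\cap A_L|}{|A_L|}\Big)\le\frac1L+L2^{-L/2}\le\frac2L.$$

Given all the sets, $j$ is uniform in $A_t$ and independent of $x$ and of the other reports. Using Lemma 4.2(b), then the last display, and then Lemma 4.2(a), we get
$$\Pr[\text{success}]\le\Pr[j\in P_\theta(x)]+\frac1L\le\Pr[j\in P_\theta(x)\mid j\in A_L]+\frac3L\le2^{L-t}\Pr[\text{success},\ j\in A_L]+\frac3L.$$

Multiply by $2^t$ and sum over all jobs. At most $C2^L$ jobs succeed on kinds of $A_L$, so the expected welfare is at most $Z+3Z$. The ratio is therefore at least $L/32$. The matching upper bound is Lemma 3.5. ∎

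## 5. Conclusion and Future Work

For heterogeneous clouds with logarithmically large capacity and polynomially bounded windows, the optimal truthful ratio is $\Theta(\log m)$. A deterministic mechanism attains it. Randomization improves it by at most a constant factor once jobs may use $3\log_2^2m$ kinds.

Several questions are not settled here. We have not determined the optimal truthful-in-expectation ratio for constant $g$, nor the optimal deterministic ratio when $h$ is small. We do not know whether the dependence on the window length $D$ can be replaced by a dependence on the job length $\kappa$. Finally, our lower bounds remain valid when release times and deadlines are private, but $\Gamma_P$ needs them to be public.
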